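# Sharp Regret Bounds for Group-Fair Allocation in Continuous Time under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller divides a time budget $B$ among $K$ groups by assigning tasks with deadlines, and seeks to maximize a concave utility of the groups' reward rates. Cayci, Gupta and Eryilmaz obtained regret $O(\sqrt{\log B/B})$ with full-information feedback and finitely many deadlines, and left bandit feedback open. Using only censored bandit feedback, we obtain the optimal regret $O(\sqrt{K/B})$ for Lipschitz utilities. The bound needs no moment assumption on completion times and allows infinitely many deadlines. On a fixed instance with finitely many deadlines, the same algorithm has regret $O(\log B/B)$ for $\alpha$-fair utilities. For smooth, strictly concave, separable utilities we also determine, up to constants, how the optimal worst-case regret depends on the utility and on each group. A group with optimal time share $\varphi_k$ contributes in proportion to $\varphi_k$ if fairness is required only in expectation, and to $\sqrt{\varphi_k}$ if it is required of the realized rewards.

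## 1 Introduction

Hiring platforms and computing services allocate time, and they rarely know how long an assignment will take. Deadlines protect the budget from very slow tasks, and a concave utility protects less productive groups from exclusion. The deadlines and the division of the budget must both be learned while tasks are being assigned.

Cayci, Gupta and Eryilmaz [1] formalized this problem. Their main theorem bounds the regret of their OLUM algorithm by $O(\sqrt{\log B/B})$ against stationary randomized policies. It assumes a finite set of deadlines, and the bound hides instance-dependent constants. It also assumes that the outcomes of all groups are revealed after a delay. We ask what is achievable when the controller sees only the tasks it assigns, and only up to their deadlines.

Our contributions are as follows.

1. **Minimax regret under bandit feedback:** Let $\rho\le1$ bound the reward rates, let $t_{\max}\le\infty$ be the supremum of the deadlines, and put
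$$D(\rho)=2+\log_2\min\{1/\rho,\ t_{\max}\}.$$
For Lipschitz utilities, the minimax regret against all causal policies has order $\sqrt{K\rho D(\rho)/B}\le\sqrt{2K/B}$ (Theorems 1 and 4). Completion times may have infinite mean.

2. **A fast rate on fixed instances:** With finitely many deadlines and an $\alpha$-fair utility, the regret is $O(\log B/B)$. This is the square of the rate in [1] (Theorem 2).

3. **The cost of each fairness criterion:** Consider a smooth, strictly concave, separable utility with optimal shares $\varphi_k>0$, optimal rates $r_k$ and budget multiplier $\lambda$. As $B\to\infty$, the optimal worst-case regret has order
$$\lambda\sum_k\varphi_k\sqrt{\frac{D(r_k)}{r_kB}}.$$
If realized rewards must approach the fair allocation, $\varphi_k$ is replaced by $\sqrt{\varphi_k}$ (Theorems 3 and 4). The two orders can differ by a factor $\sqrt K$.

**Related Work:** For reward maximization with deadlines and bandit feedback, Cayci, Eryilmaz and Srikant [2, 3] bound the loss in total reward by $O(\log B)$ for finite deadline sets. The second paper also gives $O(\sqrt{B\log B})$ for continuous sets, in a model with finite fourth moments. Cayci, Zheng and Eryilmaz [4] obtain $O(\sqrt{KB\log B})$ with bounded costs and a linear constraint. These bounds should be divided by $B$ for comparison with ours. Neely proves optimal convergence times for renewal systems, first for one reward [5] and recently for concave utilities [6]. His controller sees the outcome of every option before choosing. Agrawal and Devanur [7] treat concave objectives with a fixed number of rounds, and Berthet and Perchet [8] obtain fast rates for strongly convex losses of the sampling proportions.

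We borrow optimism for concave objectives from [7], phased elimination from [9], and horizon-tuned confidence levels from [9, 10]. Playing the most informative surviving action appears in [11], median estimates of rates in [2, 3], and dyadic deadline scales in [12]. The distinction between expected and realized fairness is standard in fair division [13].

## 2 Learning Framework for Group Fairness

If task $n$ is given to group $k\in[K]$, it needs time $X_{k,n}\in(0,\infty]$ and is worth $\overline R_{k,n}\in[0,1]$. These pairs are independent, and identically distributed over $n$. The two coordinates of a pair may be dependent. The $K$ laws form an *instance*. With deadline $t$, the task lasts $X_{k,n}\wedge t$ and pays $R_{k,n}(t)=\overline R_{k,n}\mathbb I\{X_{k,n}\le t\}$.

The deadline set $\mathbb T=\{1=t_1<t_2<\cdots\}$ is finite or tends to infinity. We fix $q\ge2$ such that $t_{l+1}\le qt_l$ for all $l$. Every finite set has such a $q$, and $\mathbb T=\mathbb N$ has $q=2$. For $x\ge1$, let $\lceil x\rceil_{\mathbb T}$ be the least deadline that is at least $x$, or $t_{\max}$ if there is none. Thus $\lceil x\rceil_{\mathbb T}\le qx$. Define
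$$\mu_k(t)=\mathbb E[X_{k,1}\wedge t],\qquad \theta_k(t)=\mathbb E[R_{k,1}(t)],\qquad r_k(t)=\frac{\theta_k(t)}{\mu_k(t)},\qquad r_k^*=\sup_{t\in\mathbb T}r_k(t).$$
We assume $r_k^*\le1$. This is automatic if $X_{k,n}\ge1$. Otherwise it amounts to scaling the rewards by a known upper bound on the rates.

A causal policy $\pi$ chooses a group $G_n$ and a deadline $T_n$ from past information. Given $B\in\mathbb N$, it stops after the first task that takes the total duration above $B$. Let $W_k$ be the total reward of group $k$, including the last task as in [1], and let $\overline r^\pi=\mathbb E[W]/B$. For a concave, coordinatewise nondecreasing utility $U$ on $[0,\infty)^K$, define
$$\mathtt{OPT}(B)=\sup_\pi U(\overline r^\pi),\qquad \mathtt{REG}^\pi(B)=\mathtt{OPT}(B)-U(\overline r^\pi).$$
The supremum is over all causal policies, including those that know the instance. Our upper bounds therefore also apply to the stationary benchmark of [1].

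Write $\Sigma$ for the probability simplex and $\circ$ for the coordinatewise product, and let $U^*=\max_{\varphi\in\Sigma}U(r^*\circ\varphi)$.

**Definition 1 (Utility Classes).**

(a) $U$ is *$\Lambda$-Lipschitz* if $|U(x)-U(y)|\le\Lambda\|x-y\|_1$.

(b) Let $U(x)=\sum_kU_k(x_k)$, where $U_k\in C^2(0,\infty)$, $U_k'>0>U_k''$ and $U_k(0)=U_k(0+)\ge-\infty$. For $r\in(0,\infty)^K$, let $\varphi(r)$ be the unique maximizer of $U(r\circ\varphi)$ over $\Sigma$. We call $U$ *regular at $r$* if every $\varphi_k(r)$ is positive.

Class (a) contains max-min fairness and every sum of continuously differentiable, concave, increasing functions $U_k:\mathbb R\to\mathbb R$, which is the general class of [1]. The $\alpha$-fair utilities $U_k(x)=w_kx^{1-\alpha}/(1-\alpha)$ with $\alpha,w_k>0$, read as $w_k\log x$ at $\alpha=1$, are regular at every $r$.

In class (b), the map $\varphi(\cdot)$ is continuous. If $U$ is regular at $r=r^*$, the implicit function theorem shows that it is Lipschitz near $r$. The multiplier $\lambda=r_kU_k'(r_k\varphi_k(r))$ is then the same for all $k$. With $x^*=r\circ\varphi(r)$, concavity and Taylor's theorem give
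$$0\le U^*+\lambda\Big(\sum_k\frac{x_k}{r_k}-1\Big)-U(x)=O(\|x-x^*\|^2).\tag{1}$$
The inequality holds everywhere, and the $O(\cdot)$ estimate holds near $x^*$.

## 3 Approximating the Optimal Offline Policy

A long deadline can make the duration of a task extremely variable. The next lemma shows that this happens only if the deadline has a poor reward rate. This is why we need no moment assumption. We drop the group index and write $v(t)=\mathbb E[(X\wedge t)^2]$ and $\kappa=8q^2$.

**Lemma 1 (Structure of Good Deadlines).** *Let $\mathbb S$ be a set of consecutive deadlines. Put $a=\min\mathbb S$, $r^\circ=\sup_{t\in\mathbb S}r(t)$ and $\Delta(t)=r^\circ-r(t)$, and suppose $r^\circ a\le q$. For $s\le t$ in $\mathbb S$:*

(a) $r(t)\le\theta(t)/\mu(s)\le r(s)+1/s$;

(b) $r^\circ v(t)\le2\mu(t)\big(2q+t\Delta(t)\big)$;

(c) *if $t\le2qs$, then $\Delta(t)\le\kappa\big(\Delta(s)+1/s\big)$.*

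**Proposition 1 (Value of the Offline Problem).** *If the suprema $r_k^*$ are attained, then $\mathtt{OPT}(B)\ge U^*$. On every instance, the following hold.*

(a) *If $U$ is $\Lambda$-Lipschitz, $\max_kr_k^*\le\rho\le1$ and $B\ge1/\rho$, then $\mathtt{OPT}(B)\le U^*+(q+2)\Lambda\sqrt{\rho/B}$.*

(b) *If $U$ is regular at $r^*$, then $\mathtt{OPT}(B)\le U^*+O(B^{-2/3})$, with a constant depending only on $U$, $r^*$ and $q$. If also $\mathbb T$ is finite, then $\mathtt{OPT}(B)\le U^*+\lambda t_{\max}/B$.*

Both results are proved in Appendix A.

## 4 Online Learning from Censored Feedback

**Feedback model:** The controller sees the duration of its own task when that task ends. The reward of task $n$ is reported when task $n+\tau-1$ ends, for a known delay $\tau\ge1$. Nothing is revealed about other groups. An observation at deadline $T$ determines $X\wedge t$ and $R(t)$ for every $t\le T$.

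From now on, $C$ and $c$ denote positive constants that depend **only on $q$ and $\tau$**.

We first construct a learner for one group. It receives time in *tokens* of one unit each, and it never spends more than it has received. The constant $\Gamma=\Gamma(q)$ below is fixed in Lemma 2.

**Definition 2 (Deadline Learner $\mathtt{DL}(\rho,H)$).**

*Blocks.* Partition $\mathbb T$ into the *short* blocks $\mathbb T\cap[2^j,2^{j+1})\cap[1,1/\rho)$ and the *long* block $\mathbb T\cap[1/\rho,\infty)$. Omit empty blocks, so that at most $D(\rho)$ remain. Each block keeps an index, a balance and a current deadline. The learner's index $I$ is the largest block index. An arriving token adds one to the balance of a block attaining $I$. That block then runs tasks, paying their durations from its balance, for as long as the balance is at least its current deadline.

*Episodes.* Let $n_L=4^L\lceil1/\rho\rceil$, and let $L_0\ge0$ be least such that $n_{L_0}\ge H/D(\rho)$. Each block runs episodes of orders $L_0,L_0+1,\dots$. An episode of order $L$ ends once its $n_L$-th token has been processed. Its balance and data are then discarded.

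*Phases.* Put $\eta_\ell=\rho2^{-\ell}$ and $s_\ell=\lceil1/\eta_\ell\rceil_{\mathbb T}$. An episode of order $L$ in block $\mathbb S$ starts in phase $0$, with $A_0=\{t\in\mathbb S:t\le s_L\}$ and $J_0=\rho$. In phase $\ell$, its index is $J_\ell$ and its deadline is $b_\ell=(\max A_\ell)\wedge s_\ell$. Phase $L$ lasts until the episode ends. A phase $\ell<L$ proceeds as follows.

1. Run $m_\ell$ batches, where $m_\ell$ is the least odd integer that is at least $16(L-\ell)\ln(8\kappa)$. A batch ends when its total duration reaches $\Gamma\rho/\eta_\ell^2$. Then run $\tau-1$ more tasks, so that all batch rewards have been reported.
2. For each $t\in A_\ell$, compute the ratio of total reward to total duration that each batch would have had at deadline $t\wedge s_\ell$. Let $\widehat r_\ell(t)$ be the median of these ratios, and let $M_\ell=\max_{t\in A_\ell}\widehat r_\ell(t)$.
3. Set $A_{\ell+1}=\{t\in A_\ell:\widehat r_\ell(t)\ge M_\ell-2\eta_\ell\}$. Let $J_{\ell+1}$ be the point of $[J_\ell-5\eta_\ell,J_\ell]$ nearest to $M_\ell+2\eta_\ell$.

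**Interpretation:** Each index lies in $(0,\rho]$ and is an optimistic estimate of the best rate in its block. The cap $s_\ell$ admits longer deadlines only when the target accuracy $\eta_\ell$ requires them. The projection in step 3 limits the harm done by a failed phase, and a new episode erases old errors. These two devices avoid union bounds over groups and time.

**Proposition 2 (Performance of the Deadline Learner).** *Let $r^*\le\rho\le1$, $D=D(\rho)$ and $H\ge D/\rho$. Let $I(i)$ be the index just before token $i$, and let $W(i)$ be the reward earned with the first $i$ tokens. Let $N$ be a bounded number of tokens, chosen adaptively from past outcomes and independent randomness. Then:*

(a) $\mathbb E\sup_i\big((r^*-I(i))^+\big)^2\le C\rho D/H$.

(b) *Both $\sum_{i\le N}(I(i)-r^*)^+$ and $W(N)-\sum_{i\le N}I(i)$ have second moment at most $C\rho D(H+\mathbb EN)$.*

(c) *For integer $H$, both $\sum_{i\le H}I(i)-r^*H$ and $W(H)-r^*H$ have second moment at most $C\rho DH$.*

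The proof is in Appendix B. We now divide the tokens among the groups. Each policy below issues at most $B$ tokens and uses any remaining time arbitrarily.

**Definition 3 (Optimistic Fair Allocation, $\mathtt{OFA}(\rho)$).** Give each group a copy of $\mathtt{DL}(\rho,B/K)$. In round $n=1,\dots,B$, let $I_n$ be the vector of their indices and choose
$$p_n\in\arg\max_{p\in\Sigma}U(I_n\circ p).$$
Give one token to a group drawn from $p_n$.

**Theorem 1 (Worst-Case Regret).** *Let $U$ be $\Lambda$-Lipschitz, let $\max_kr_k^*\le\rho\le1$, and let $B\ge KD(\rho)/\rho$. Under $\mathtt{OFA}(\rho)$,*
$$\mathtt{REG}(B)\le\mathtt{OPT}(B)-\mathbb E\,U(W/B)\le C\Lambda\sqrt{\frac{K\rho D(\rho)}{B}}.$$
*In particular, $\mathtt{OFA}(1)$ has regret at most $C\Lambda\sqrt{K/B}$ on every instance when $B\ge2K$.*

**Theorem 2 (Regret on a Fixed Instance).** *Fix a finite $\mathbb T$, an instance, and a utility that is regular at $r^*$. Then $\mathtt{OFA}(1)$ has $\mathtt{REG}(B)=O(\log B/B)$.*

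The proofs are in Appendices C and D. Theorem 1 sees the utility only through $\Lambda$. The next two policies adapt to the utility and to the rate of each group.

**Definition 4 ($\mathtt{SPLIT}$ and $\mathtt{LOTTERY}$).** Put $H_0=\lceil B^{2/3}\rceil$ and $B'=B-KH_0$. For each group $k$, run $\mathtt{DL}(1,H_0)$ on $H_0$ tokens, and let $\widehat r_k$ be the average of $I(1),\dots,I(H_0)$. Set $\widehat\varphi=\varphi(\widehat r)$ and $\rho_k=\min\{1,2\widehat r_k\}$.

- $\mathtt{SPLIT}$ sets $H_k=\lfloor\widehat\varphi_kB'\rfloor$.
- $\mathtt{LOTTERY}$ draws one group from $\widehat\varphi$, and sets $H_k=B'$ for that group and $H_k=0$ for the others.

Each group then runs a new $\mathtt{DL}(\rho_k,H_k)$ on $H_k$ tokens.

Let $U$ be regular at $r\in(0,1]^K$, and let $\mathcal I(r)$ be the set of all instances with $r^*=r$. Write $\varphi=\varphi(r)$ and
$$\mathcal R^\pi(B)=\sup_{\mathcal I(r)}\mathtt{REG}^\pi(B),\qquad \Phi_\gamma=\lambda\sum_k\varphi_k^\gamma\sqrt{D(r_k)/r_k}.$$
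A policy, which may depend on $B$, is *pathwise fair* if, for every $k$ and $\epsilon>0$,
$$\sup_{\mathcal I(r)}\mathbb P\big(W_k/B<r_k\varphi_k-\epsilon\big)\to0\quad\text{as }B\to\infty.$$

**Theorem 3 (Regret for a Given Fairness Criterion).** *Let $U$ be regular at $r$. Then $\mathtt{SPLIT}$ is pathwise fair, and*
$$\limsup_{B\to\infty}\sqrt B\,\mathcal R^{\mathtt{LOTTERY}}(B)\le C\Phi_1,\qquad \limsup_{B\to\infty}\sqrt B\,\mathcal R^{\mathtt{SPLIT}}(B)\le C\Phi_{1/2}.$$

Neither policy knows $r$. The proof is in Appendix E.

## 5 Lower Bounds

**Theorem 4 (Optimality).** *Assume the feedback model of Section 4, and let $t_{\max}\ge2$.*

(a) *Let $U$ be regular at $r$, with $\max_kr_k\le1/(32q)$. Every policy, even one that knows $r$, satisfies $\liminf_B\sqrt B\,\mathcal R^\pi(B)\ge c\Phi_1$. Every pathwise fair policy satisfies $\liminf_B\sqrt B\,\mathcal R^\pi(B)\ge c\Phi_{1/2}$.*

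(b) *Let $U(x)=\sum_kx_k$, $\rho\le1/(32q)$ and $B\ge CKD(\rho)/\rho$. For every policy there is an instance with $\max_kr_k^*=\rho$ and $\mathtt{REG}(B)\ge c\sqrt{K\rho D(\rho)/B}$.*

The proof is in Appendix F. Substituting the $\alpha$-fair shares computed in [1] into Theorems 3 and 4 gives the following.

**Corollary 1 ($\alpha$-Fair Allocation).** *Let $a_k=w_k^{1/\alpha}r_k^{1/\alpha-1}$ and $Z=\sum_ka_k$. Under the conditions of Theorem 4(a), the optimal value of $\mathcal R^\pi(B)$ has asymptotic order*
$$Z^{\alpha-\gamma}\sum_ka_k^\gamma\sqrt{\frac{D(r_k)}{r_kB}},$$
*with $\gamma=1$ over all policies and $\gamma=1/2$ over pathwise fair policies.*

**Remark 1.** Suppose all groups have rate $\rho$ and share $1/K$, and scale $U$ so that its marginal utilities at the optimum equal one. Then $\Phi_1=\sqrt{\rho D(\rho)}$ and $\Phi_{1/2}=\sqrt{K\rho D(\rho)}$. Strict concavity thus removes the factor $\sqrt K$ that reward maximization must pay, but only for policies that give up pathwise fairness.

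## 6 Conclusion

Censored bandit feedback suffices to improve the full-information guarantee of [1], both in the worst case and on fixed instances. The worst-case bounds are sharp up to constants, which we have not optimized. Theorems 3 and 4(a) are asymptotic, and we have not proved a lower bound matching Theorem 2. A finite-budget description of the transition from strictly concave to linear utilities remains open.

## Broader Impact

Minimizing a regret defined through expected rewards can favor a policy that gives almost all the work to one randomly chosen group. We use $\mathtt{LOTTERY}$ to establish the value of that criterion. Applications involving people should normally require pathwise fairness, whose cost is quantified above.

## A Proofs of Lemma 1 and Proposition 1

Let $\overline F(x)=\mathbb P(X>x)$, so that $\mu(t)=\int_0^t\overline F(x)\,dx$ and $v(t)=\int_0^t2x\overline F(x)\,dx$. It follows that $\mu(t)/t$ is nonincreasing and $v(t)/\mu(t)$ is nondecreasing. For $s\le t$ we also have
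$$\theta(t)-\theta(s)\le\overline F(s)\le\min\{\mu(s)/s,\ v(s)/s^2\}.\tag{2}$$

Throughout the appendices we use Wald's identity in the following form. Whether a task is run, and with which action, is decided before its outcome is drawn. Hence, in an expected sum over tasks, a reward or duration can be exchanged with its conditional mean.

*Proof of Lemma 1.* Part (a) follows from (2).

For (b), take $a\le x<t$ and let $s$ be the largest deadline not exceeding $x$. Then $s\in\mathbb S$ and $s\ge x/q$. Since $r^\circ\mu(x)\ge r^\circ\mu(s)\ge\theta(s)$,
$$r^\circ(\mu(t)-\mu(x))\le\theta(t)+\Delta(t)\mu(t)-\theta(s)\le\overline F(x/q)+\Delta(t)\mu(t).$$
The integral of the left side over $[a,t]$ is therefore at most $q\mu(t)+t\Delta(t)\mu(t)$. Its integral over $[0,a]$ is at most $r^\circ a\mu(t)\le q\mu(t)$. Now use $v(t)=2\int_0^t(\mu(t)-\mu(x))\,dx$.

For (c), use $\mu(t)\le\mu(s)+t\overline F(s)$ and $\theta(t)\ge\theta(s)$, followed by (2) and (b):
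$$\Delta(t)\mu(t)\le\Delta(s)\mu(s)+2qs\,r^\circ\overline F(s)\le\mu(s)\big((1+4q)\Delta(s)+8q^2/s\big).$$
Divide by $\mu(t)\ge\mu(s)$. ∎

*Proof of Proposition 1.* For the lower bound, let $t_k^*$ be optimal deadlines and $\varphi$ optimal shares. Choose $(k,t_k^*)$ independently for each task, with probability proportional to $\varphi_k/\mu_k(t_k^*)$, as in [1]. The total duration exceeds $B$, so Wald's identity gives $\overline r_k\ge r_k^*\varphi_k$.

For the upper bounds, fix $s\in\mathbb T$. Put $\beta_k=0$ if $s=t_{\max}$, and $\beta_k=\min\{1/s,\ 4q/(r_k^*s^2)\}$ otherwise. We claim that
$$\theta_k(t)\le(r_k^*+\beta_k)\,\mu_k(t\wedge s)\qquad\text{for all }t\in\mathbb T.$$
Only $t>s$ needs proof. Apply Lemma 1 with $\mathbb S=\mathbb T$. Part (a) gives the claim with $1/s$ in place of $\beta_k$, which suffices when $r_k^*s<2$. When $r_k^*s\ge2$, inequality (2) and part (b) also give
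$$\frac{\theta_k(t)}{\mu_k(s)}\le r_k^*-\Delta(s)+\frac{4q}{r_k^*s^2}+\frac{2\Delta(s)}{r_k^*s}\le r_k^*+\frac{4q}{r_k^*s^2}.$$

Under any policy, the task durations truncated at $s$ sum to at most $B+s$. By Wald's identity, there is $\psi\in\Sigma$ such that
$$\overline r_k^\pi\le(1+s/B)(r_k^*+\beta_k)\psi_k\qquad\text{for all }k.$$
For (a), take $s=\lceil\sqrt{B/\rho}\,\rceil_{\mathbb T}$. The right side exceeds $r^*\circ\psi$ in $\ell_1$ by at most $\rho s/B+\max_k\beta_k+1/B\le(q+2)\sqrt{\rho/B}$. For (b), use the inequality in (1), with $s=\lceil B^{1/3}\rceil_{\mathbb T}$ and $s=t_{\max}$ respectively. ∎

## B Proof of Proposition 2

Every block $\mathbb S$ has $a=\min\mathbb S\le q/\rho$ and $r^\circ\le\rho$, so Lemma 1 applies to it. We analyze one batch, then one episode, and then all episodes together.

**Step 1: One batch.**

**Lemma 2.** *There is $\Gamma=\Gamma(q)\ge q$ with the following property. Let $0<\eta\le\rho$, and let $b\in\mathbb S$ satisfy $b\le q/\eta$ and $\Delta(b)\le12\kappa\eta$. Run tasks at deadline $b$ until their total duration reaches $h=\Gamma\rho/\eta^2$, and let $\nu$ be their number. With probability at least $3/4$,*
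$$\left|\frac{\sum_{i\le\nu}R_i(t)}{\sum_{i\le\nu}(X_i\wedge t)}-r(t)\right|\le\frac\eta2\qquad\text{for all }t\in\mathbb S\cap[a,b].$$

*Proof.* In this proof, $C$ depends only on $q$ and not on $\Gamma$. Put $\sigma=r^\circ+\eta$. We first show that
$$\sigma v(t)\le C\mu(t)\quad(t\le b),\qquad \sigma\mu(b)\le C\rho\mu(a).\tag{3}$$
The first bound holds at $t=b$ by Lemma 1(b) and $\eta v(b)\le\eta b\mu(b)$. It extends to smaller $t$ because $v/\mu$ is nondecreasing.

For a short block, the second bound follows from $\mu(b)\le2\mu(a)$. For the long block, $a\ge1/\rho$, so Lemma 1(a) gives $\theta(b)\le2\rho\mu(a)$. Also $\eta\mu(b)\le\eta b\mu(a)/a\le q\rho\mu(a)$. Since $\sigma\mu(b)=\theta(b)+(\Delta(b)+\eta)\mu(b)$, this proves (3).

Next we record a standard maximal inequality. For i.i.d. pairs $(X_i,V_i)$ and a finite family of nonincreasing functions $g$ with values in $[0,1]$,
$$\mathbb E\max_g\Big|\sum_{i\le n}\big(V_ig(X_i)-\mathbb E[Vg(X)]\big)\Big|\le4\sqrt{n\,\mathbb EV^2}.\tag{4}$$
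To see this, symmetrize with random signs at the cost of a factor two. Condition on the sample and sort it by $X_i$. Summation by parts bounds every signed sum by the largest absolute partial sum of the signed $V_i$. Doob's $L^2$ inequality gives the other factor two.

Extend the batch to an infinite i.i.d. sequence, and define the submartingale
$$Q_n=\max_{t\in\mathbb S\cap[a,b]}\frac{\big|\sum_{i\le n}(R_i(t)-\theta(t))\big|+\sigma\big|\sum_{i\le n}(X_i\wedge t-\mu(t))\big|}{\mu(t)}.$$
Group these deadlines into shells $2^j\le\mu(t)/\mu(a)<2^{j+1}$. If $t'$ is the largest deadline in the shell of $t$, then
$$R(t)=R(t')\,\mathbb I\{X\le t\},\qquad X\wedge t=(X\wedge t')\min\{1,\ t/(X\wedge t')\}.$$
Both have the form required in (4). By (3), $\mathbb ER(t')^2+\sigma^2v(t')\le C\sigma\mu(t')$. Summing over shells and using (3) again,
$$\mathbb EQ_n\le C\sum_{j\ge0}\sqrt{\frac{n\sigma}{2^j\mu(a)}}\le C\sqrt{\frac{n\rho}{\mu(b)}}.$$

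Let $\bar n=h/\mu(b)$. Since $b\le h$, Wald's identity gives $\mathbb E\nu\le2\bar n$, so $\mathbb P(\nu>24\bar n)\le1/12$. Markov's inequality for the first $\lfloor\bar n/12\rfloor$ durations gives $\mathbb P(\nu\le\bar n/12)\le1/12$. By Doob's maximal inequality,
$$\mathbb P\Big(\max_{n\le24\bar n}Q_n>\frac{\eta\bar n}{48}\Big)\le C\sqrt{\frac{\rho}{h\eta^2}}=\frac C{\sqrt\Gamma},$$
which is at most $1/12$ for large $\Gamma$.

Outside these three events, $Q_\nu\le\eta\nu/4$. Since $\eta\le\sigma$ and $r(t)\le\sigma$, we then have
$$\sum_{i\le\nu}(X_i\wedge t)\ge\tfrac34\nu\mu(t),\qquad \Big|\sum_{i\le\nu}\big(R_i(t)-r(t)(X_i\wedge t)\big)\Big|\le\tfrac14\eta\nu\mu(t).$$
Dividing proves the lemma. ∎

**Step 2: One episode.** Give every episode of every block its own independent i.i.d. sequence of outcomes. This does not change the law of the process. The sequence determines the results of all phases, whether or not enough tokens arrive to reach them.

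Fix an episode of order $L$. Call phase $\ell<L$ *accurate* if $|\widehat r_\ell(t)-r(t\wedge s_\ell)|\le\eta_\ell/2$ for all $t\in A_\ell$. Let $f$ be the first inaccurate phase, with $f=L$ if there is none. Let $t^\dagger$ maximize $r$ over $A_0$, and put $g_\ell=\max_{t\in A_\ell}\Delta(t\wedge s_\ell)$.

If some $t\in\mathbb S$ exceeds $s_\ell$, then $\mathbb S$ is the long block, $s_\ell\in\mathbb S$, $s_\ell\ge1/\eta_\ell$ and $s_{\ell+1}\le2qs_\ell$. In particular, $t\wedge s_\ell\in A_0$ for all $t\in A_0$. Parts (a) and (c) of Lemma 1 give
$$\Delta(t^\dagger)\le\eta_L,\qquad r(t\wedge s_\ell)\ge r(t)-\eta_\ell,\qquad \Delta(t\wedge s_{\ell+1})\le\kappa\big(\Delta(t\wedge s_\ell)+\eta_\ell\big).\tag{5}$$

We claim that for all $\ell\le f$,
$$t^\dagger\in A_\ell,\qquad g_\ell\le12\kappa\eta_\ell,\qquad r^\circ\le J_\ell\le r^\circ+5\eta_\ell.\tag{6}$$
This holds at $\ell=0$. Suppose it holds at some $\ell<f$. Accuracy and (5) give
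$$r(t^\dagger)-\tfrac32\eta_\ell\le\widehat r_\ell(t^\dagger)\le M_\ell\le r(t^\dagger)+\tfrac12\eta_\ell.$$
Thus $t^\dagger$ survives. As $\eta_L\le\eta_\ell/2$, we also get $r^\circ\le M_\ell+2\eta_\ell\le r^\circ+5\eta_{\ell+1}$. Projection onto $[J_\ell-5\eta_\ell,J_\ell]$ preserves these two bounds, because that interval contains $r^\circ$. Every survivor has $r(t\wedge s_\ell)\ge M_\ell-\frac52\eta_\ell\ge r^\circ-5\eta_\ell$. Hence (5) yields $g_{\ell+1}\le6\kappa\eta_\ell=12\kappa\eta_{\ell+1}$, which proves (6).

By (6), Lemma 2 applies to each batch of phase $\ell$ whenever all earlier phases are accurate. The batches are conditionally independent, and the phase is inaccurate only if at least half of them fail. Hoeffding's inequality gives
$$\mathbb P(f=\ell)\le e^{-m_\ell/8}\le(8\kappa)^{-2(L-\ell)}\qquad(\ell<L).\tag{7}$$
Define $Y=13\kappa(4\kappa)^{L-f}\eta_L$. Then $Y\ge\eta_L$, and (7) gives $\mathbb EY^2\le C\eta_L^2$.

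Regardless of accuracy, (5) implies $g_{\ell+1}+\eta_{\ell+1}\le2\kappa(g_\ell+\eta_\ell)$. From phase $f$ on, the index does not rise and falls by at most $10\eta_f$ in total. Starting from (6) at $\ell=f$, we obtain
$$g_\ell\le Y\quad\text{and}\quad|J_\ell-r^\circ|\le Y\qquad(f\le\ell\le L).\tag{8}$$
In particular, the index is at least $r^\circ-Y$ throughout the episode.

After any number of tokens has been processed, define the *waste* of the episode by
$$\Omega=\sum_{\text{tokens}}|J-r^\circ|+\sum_{\text{tasks}}\Delta(T)(X\wedge T)+r^\circ\cdot\text{balance},$$
where $J$ is the index when the token arrives. A phase $\ell<L$ lasts at most
$$m_\ell(\Gamma\rho/\eta_\ell^2+b_\ell)+\tau b_\ell\le Cm_\ell\rho/\eta_\ell^2.$$
The number of tokens arriving during the phase exceeds its duration by at most $b_\ell+1$, because the balance is below $b_\ell$ before each arrival.

By (6), the phases before $f$ contribute at most $C\sum_{\ell<L}(L-\ell)2^\ell\le C2^L$ to $\Omega$. By (8), the other phases contribute at most $2Yn_L$. The balance term is at most $\rho q/\eta_L=q2^L$. Since $2^L\le\eta_Ln_L$,
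$$\Omega\le CYn_L.\tag{9}$$

**Step 3: All episodes.** We use $\eta_L^2n_L\le2\rho$ and $H/D\le n_{L_0}\le4H/D$.

Some block has $r^\circ=r^*$. If $Y_L$ denotes the variable $Y$ of its episode of order $L$, then $I(i)\ge r^*-\sup_{L\ge L_0}Y_L$ for all $i$. Part (a) follows from $\sum_{L\ge L_0}\mathbb EY_L^2\le C\rho D/H$.

Now fix any block, and let $N_{\mathbb S}$ be the number of the first $N$ tokens that it receives. Let $\chi_L$ indicate that its episode of order $L$ receives one of them. An episode begins only after its predecessor has ended, so
$$\sum_Ln_L\chi_L\le4H/D+4N_{\mathbb S}.\tag{10}$$
The variable $\chi_L$ is determined without the outcome sequences of this block's episodes of order $L$ or more. Hence the variables $(Y_L-\mathbb EY_L)n_L\chi_L$ are orthogonal, with second moments at most $C\rho n_L\mathbb E\chi_L$. Also $n_L\mathbb EY_L\le C\sqrt{\rho n_L}$, and geometric growth gives $(\sum_L\sqrt{n_L}\chi_L)^2\le4\sum_Ln_L\chi_L$. Therefore
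$$\mathbb E\Big(\sum_LY_Ln_L\chi_L\Big)^2\le C\rho\,(H/D+\mathbb EN_{\mathbb S}).$$
Let $\Omega_{\rm tot}$ be the total waste of all episodes, counting discarded balances. By (9) and Cauchy–Schwarz over at most $D$ blocks,
$$\mathbb E\Omega_{\rm tot}^2\le C\rho D(H+\mathbb EN).$$

In each episode, the number of tokens equals the time spent plus the balance, and $r^\circ\le r^*$. Consequently
$$\sum_{i\le N}(I(i)-r^*)^+\le\Omega_{\rm tot},\qquad \Big|\sum_{i\le N}I(i)-\sum_{\text{tasks}}r(T)(X\wedge T)\Big|\le\Omega_{\rm tot}.$$

It remains to bound the stopped martingale $W(N)-\sum_{\text{tasks}}r(T)(X\wedge T)$. By Lemma 1(b), a task at deadline $t$ contributes conditional variance at most
$$\theta(t)+r(t)^2v(t)\le C\rho\,\mu(t)\big(1+t\Delta(t)\big).$$
In an episode of order $L$, all deadlines are at most $q/\eta_L$, so $\sum T\Delta(T)(X\wedge T)\le CYn_L/\eta_L$ by (9). Wald's identity, the independence of $Y_L$ and $\chi_L$, and (10) bound the second moment of the martingale by $C\rho(H+\mathbb EN)$. This proves (b). Part (c) follows from (a) and (b) with $N=H$. ∎

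## C Proof of Theorem 1

The first inequality is Jensen's. For the second, put $D=D(\rho)$ and $\epsilon=\sqrt{K\rho D/B}$, and let $\varphi^*$ attain $U^*$. Set $y=B^{-1}\sum_nI_n\circ p_n$. Concavity, the choice of $p_n$, monotonicity and the Lipschitz condition give
$$U(y)\ge\frac1B\sum_nU(I_n\circ\varphi^*)\ge U^*-\Lambda\sum_k\varphi_k^*\sup_n(r_k^*-I_{k,n})^+.$$
By Proposition 2(a), $\mathbb EU(y)\ge U^*-C\Lambda\epsilon$.

Let $N_k$ be the number of tokens given to group $k$, and let $W_k'\le W_k$ be the reward of its learner. The difference $By_k-\sum_{i\le N_k}I_k(i)$ is a sum of martingale differences over the rounds, with second moment at most $\rho^2\mathbb EN_k$. Proposition 2(b), Cauchy–Schwarz and $\sum_kN_k=B$ give
$$\mathbb E\|y-W'/B\|_1\le\frac CB\sum_k\sqrt{\rho D\,(B/K+\mathbb EN_k)}\le C\epsilon.$$
Hence $\mathbb EU(W/B)\ge U^*-C\Lambda\epsilon$. Proposition 1(a) completes the proof. ∎

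## D Proof of Theorem 2

Here $O(\cdot)$ may depend on everything except $B$. Write $r=r^*$ and $\psi_k=\mathbb EN_k/B$, so that $\psi\in\Sigma$.

**Step 1: Deadlines.** With $\rho=1$, each group has a single block. Only $O(1)$ episodes can receive tokens, and each has $4^L=\Theta(B)$. Fix $\ell_1$ such that $2^{\ell_1}\ge t_{\max}$ and $12\kappa2^{-\ell_1}$ is smaller than every positive gap $r_k^*-r_k(t)$. Take $B$ so large that $L_0\ge\ell_1$.

If an episode has $f\ge\ell_1$, then by (6) it uses only optimal deadlines from phase $\ell_1$ on. Its earlier phases last $O(L)=O(\log B)$. By (7), $\mathbb P(f<\ell_1)=O(1/B)$. Each episode leaves a balance below $t_{\max}$. Wald's identity therefore gives
$$\overline r_k\ge r_k\psi_k-O(\log B/B).\tag{11}$$

**Step 2: Shares.** For $I\in(0,1]^K$, let
$$e(I)=\sum_k\Big((r_k-I_k)^++\varphi_k(I)(I_k-r_k)^+\Big).$$
We claim that $\|\varphi(I)-\varphi(r)\|=O(e(I))$. Near $r$ this holds because $\varphi$ is Lipschitz with coordinates bounded away from zero. It is immediate if some $I_k<r_k/2$. On the remaining compact set, continuity makes it enough to show that $e$ vanishes only at $r$.

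If $e(I)=0$, then $I\ge r$, with equality on the support of $\varphi(I)$. Thus
$$U(r\circ\varphi(I))=U(I\circ\varphi(I))\ge U(I\circ\varphi(r))\ge U^*.$$
By uniqueness, $\varphi(I)=\varphi(r)$. This vector has full support, so $I=r$, and the claim follows.

Since $p_n=\varphi(I_n)$, we have
$$\mathbb E\sum_n\varphi_k(I_n)(I_{k,n}-r_k)^+=\mathbb E\sum_{i\le N_k}(I_k(i)-r_k)^+.$$
Parts (a) and (b) of Proposition 2 now give $\mathbb E\sum_ne(I_n)=O(\sqrt B)$, so $\|\psi-\varphi(r)\|=O(B^{-1/2})$.

Apply (1) to the vector on the right of (11). The linear term is $O(\log B/B)$ because $\sum_k\psi_k=1$, and the remainder is $O(1/B)$. Thus $U(\overline r)\ge U^*-O(\log B/B)$. Proposition 1(b) completes the proof. ∎

## E Proof of Theorem 3

Here $O(\cdot)$ is uniform over $\mathcal I(r)$, and $B$ is large. Choose $0<\zeta\le\min_kr_k/2$ so small that, on the ball $\|r'-r\|_\infty\le\zeta$, the map $\varphi$ is Lipschitz and $\varphi_k/2\le\varphi_k(r')\le2\varphi_k$. Let $\mathcal E$ be the event that $\widehat r$ lies in this ball. By Proposition 2(c),
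$$\mathbb E\|\widehat r-r\|^2=O(B^{-2/3}),\qquad\mathbb P(\mathcal E^c)=O(B^{-2/3}).$$
On $\mathcal E$ we have $r_k\le\rho_k\le3r_k$ and $D(\rho_k)\le D(r_k)$, and every nonzero $H_k$ is at least $D(\rho_k)/\rho_k$. So Proposition 2(c) applies conditionally to the second learners.

Let $W_k'\le W_k$ be the reward of the two learners of group $k$, and define
$$y_k=\mathbb E[W_k'\mathbb I_{\mathcal E}]/B,\qquad\psi_k=\mathbb E[(H_0+H_k)\mathbb I_{\mathcal E}]/B.$$
Under both policies, the conditional mean of $H_k$ given $\widehat r$ is within one of $\widehat\varphi_kB'$. Therefore $\sum_k\psi_k=1-O(B^{-2/3})$ and $\|\psi-\varphi\|=O(B^{-1/3})$. Proposition 2(c) gives
$$|y_k-r_k\psi_k|\le\frac{C\sqrt{r_kD(r_k)}}{B}\,\mathbb E\big[\sqrt{H_k}\,\mathbb I_{\mathcal E}\big]+O(B^{-2/3}).$$
The expectation on the right is at most $2\varphi_k\sqrt B$ under $\mathtt{LOTTERY}$, and at most $\sqrt{2\varphi_kB}$ under $\mathtt{SPLIT}$. In both cases $\|y-x^*\|^2=O(B^{-2/3})$. By (1),
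$$U(\overline r)\ge U(y)\ge U^*-C\Phi_\gamma B^{-1/2}-O(B^{-2/3}),$$
with $\gamma=1$ and $\gamma=1/2$ respectively. Proposition 1(b) gives the two regret bounds.

Under $\mathtt{SPLIT}$, $H_k/B\to\varphi_k$ in probability, and $(W_k'-r_k(H_0+H_k))\mathbb I_{\mathcal E}$ has second moment $O(B)$. Both statements are uniform over $\mathcal I(r)$, so $\mathtt{SPLIT}$ is pathwise fair. ∎

## F Proof of Theorem 4

**Step 1: Hard laws for one group.** Fix a target rate $r\le1/(32q)$. Set $z_1=1$ and $z_{j+1}=\lceil2z_j\rceil_{\mathbb T}$, for as long as $2z_j\le t_{\max}$ and the new point is at most $1/(16r)$. This produces $z_1<\dots<z_d$ with $d\ge2$ and $2z_j\le z_{j+1}\le2qz_j$. Maximality gives $(2q)^d>\min\{t_{\max},1/(16r)\}$. Hence $cD(r)\le d\le D(r)$. The *cells* $\mathbb T\cap[z_j,z_{j+1})$, with $z_{d+1}=\infty$, partition $\mathbb T$.

Let $\mathbb P(X=z_j)=4rz_j$ for $j<d$, and place the remaining mass at $z_d$. That mass is at least $3/4\ge4rz_d$. With $z_0=0$, it follows that
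$$\mu(t)\ge\tfrac34(t\wedge z_d),\qquad\tfrac38z_j\le\mu(z_j)-\mu(z_{j-1})\le z_j,\qquad\mu(z_j)\le\tfrac23\mu(z_{j+1})\quad(j<d).$$
Rewards take values in $\{0,1\}$. For $0<\delta\le r/2$, define law $0$ by
$$\mathbb P(X=z_j,\ \overline R=1)=(r-\delta)\big(\mu(z_j)-\mu(z_{j-1})\big),\qquad j\in[d].$$
Law $j$ is obtained from law $0$ by moving mass $\delta\mu(z_j)$ from $(z_j,0)$ to $(z_j,1)$.

Under law $0$, all rates are at most $r-\delta$. Under law $j$, the optimal rate is exactly $r$, attained at $z_j$, and every deadline outside cell $j$ has rate at most $r-\delta/3$.

Under law $j$, the two altered atoms have masses at least $3rz_j$ and $\frac3{16}rz_j$. Bounding relative entropy by $\chi^2$, one observation has divergence at most $6\delta^2z_j/r$ from law $0$ to law $j$. The divergence is zero if the deadline is below $z_j$.

**Step 2: Time spent in wrong cells.** Give these laws to group $k$, and fix the policy and the laws of the other groups. Set $\delta=\frac1{120}\sqrt{rd/H}$, where $H\ge z_d$ is so large that $\delta\le r/2$. Let $S_k$ be the total time spent on group $k$.

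Stop the process when the time spent on group $k$ first reaches $H$, or when the budget ends. Let $P_j$ be the law of the stopped record under law $j$, including rewards not yet reported. Let $S$ be the time spent on group $k$ in this record, and let $S^{(j)}$ be the part spent with deadlines in cell $j$. Then $S_k\wedge H\le S\le2H$.

Since $\sum_{j:z_j\le t}z_j\le2(t\wedge z_d)\le\frac83\mu(t)$, the chain rule for relative entropy gives
$$\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{16\delta^2}{r}\,\mathbb E_0S,\qquad\text{so}\qquad\frac1d\sum_j2H\,\mathrm{KL}(P_0\|P_j)\le\frac{\mathbb E_0S}{400}.$$
For any statistic $0\le V\le2H$, the triangle inequality in $L^2$ and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give
$$\big|\sqrt{\mathbb E_jV}-\sqrt{\mathbb E_0V}\big|\le\sqrt{2H\,\mathrm{KL}(P_0\|P_j)}.$$
Apply this to $S^{(j)}$ and to $S$, and use Minkowski's inequality over $j$:
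$$\frac1d\sum_j\mathbb E_jS^{(j)}\le\Big(\frac1{\sqrt d}+\frac1{20}\Big)^2\mathbb E_0S,\qquad\frac1d\sum_j\mathbb E_jS\ge\Big(\frac{19}{20}\Big)^2\mathbb E_0S.$$
As $d\ge2$, the first average is at most $2/3$ of the second. Each unit of time in a wrong cell loses at least $\delta/3$, and no deadline has rate above $r$. By Wald's identity,
$$\frac1d\sum_j\mathbb E_j[rS_k-W_k]\ge\frac\delta9\cdot\frac1d\sum_j\mathbb E_j[S_k\wedge H].\tag{12}$$

**Step 3: Proof of (a).** Apply the construction to every group, with parameters $r_k$ and $H_k$, and let $d_k$ and $\delta_k$ be the resulting values. Choose each group's law independently and uniformly from $1,\dots,d_k$. All these instances lie in $\mathcal I(r)$, and they satisfy $\mathtt{OPT}(B)\ge U^*$ and $\sum_kS_k\le B+O(1)$. Let $\overline{\mathbb E}$ include the average over instances. The inequality in (1), together with (12), gives
$$\mathcal R^\pi(B)\ge\frac\lambda B\sum_k\frac{\overline{\mathbb E}[r_kS_k-W_k]}{r_k}-O\Big(\frac1B\Big)\ge\frac{c\lambda}B\sum_k\sqrt{\frac{D(r_k)}{r_kH_k}}\;\overline{\mathbb E}[S_k\wedge H_k]-O\Big(\frac1B\Big).\tag{13}$$

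For an arbitrary policy, take $H_k=B$. We need only consider budgets with $\mathcal R^\pi(B)\le B^{-1/4}$. Along those budgets, $U(\overline r)\ge U^*-o(1)$ and $\sum_k\overline r_k/r_k\le1+o(1)$. Compactness and uniqueness of the optimum force $\overline r\to x^*$, uniformly over the chosen instances. Therefore
$$\mathbb E[S_k\wedge B]\ge\mathbb EW_k/r_k-O(1)=(\varphi_k-o(1))B,$$
and (13) gives the bound $c\Phi_1$.

For a pathwise fair policy, take $H_k=\varphi_kB$. There are at most $B+1$ tasks, since $X\ge1$. The difference $W_k-r_kS_k$ is bounded above by $\sum\big(R(T)-r_k(T)(X\wedge T)\big)$, summed over the tasks of group $k$. This martingale has second moment $O(B)$. Pathwise fairness thus implies $\mathbb P(S_k<(\varphi_k-\epsilon)B)\to0$ for every $\epsilon>0$, uniformly over the chosen instances. Hence $\overline{\mathbb E}[S_k\wedge H_k]\ge(\varphi_k-o(1))B$, and (13) gives the bound $c\Phi_{1/2}$.

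**Step 4: Proof of (b).** Use Step 1 with $r=\rho$ and $\delta=\frac1{120}\sqrt{\rho Kd/B}$. For $B\ge CKD(\rho)/\rho$ with $C$ large, we have $\delta\le\rho/2$, $z_d\le B$ and $1/B\le\delta/18$. In the null instance, all groups have law $0$. In alternative $(k,j)$, group $k$ has law $j$ instead.

Let $S\in[B,B+z_d]$ be the total duration. The calculation in Step 2 applies to the whole record, with $H=B$ and with the $Kd$ pairs of a group and a cell in place of the $d$ cells. It shows that, averaged over the alternatives, at least a third of the expected time is spent outside the favored pair. Such time loses at least $\delta/3$ per unit. Some alternative therefore has
$$\sum_k\overline r_k\le\rho(1+z_d/B)-\delta/9\le\rho-\delta/18.$$
Since $\mathtt{OPT}(B)\ge\rho$ and $d\ge cD(\rho)$, this proves (b). ∎
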